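# No Agent Can Efficiently Learn Contractive Mean Field Games Past a Critical Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen and Di showed that one online agent can learn the equilibrium of a contractive, ergodic mean field game (MFG) to accuracy $\epsilon$ from $\tilde O(\epsilon^{-2})$ samples. Their on-policy guarantee requires the policy operator, which turns Q-values into policies, to have a very small Lipschitz constant. This paper determines how far any learner can relax that requirement. For general operators, we find the critical Lipschitz constant up to an absolute factor. Below it the rate $\epsilon^{-2}$ persists, and above it no finite sample size suffices. For the softmax operator the critical value is larger. Beyond it, the sample complexity remains polynomially bounded in $1/\epsilon$, but the worst-case exponent lies between $2^{\Omega(S)}$ and $2^{O(S^2A^2)}$ for $S$ states and $A$ actions. Even constant accuracy takes doubly exponentially many samples. The hard games mix rapidly, have unique best responses, and have a constant fixed-point map. The softmax upper bound uses the Ax–Schanuel theorem, and it fails when softmax is replaced by its clipped linearization.

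## 1 Introduction

A stationary mean field Nash equilibrium (MFNE) is a fixed point of the map $\Gamma$ that sends a population to the population induced by its best response (BR). When $\Gamma$ is a $(1-\kappa)$-contraction, fixed-point iteration (FPI) finds the MFNE.

Zhang, Chen and Di [1] proposed QM iteration (QMI), in which one agent approximates FPI along its own trajectory. Their Theorem 1 bounds the number of samples by

$$
\tilde O\!\left(\frac{SAR^2L^2\sigma^2}{\lambda_{\min}^2(1-\gamma)^5\kappa^3\epsilon^2}\right),
\qquad\text{provided that}\qquad
L\le \frac{\lambda_{\min}(1-\gamma)^2}{2R\sigma}
\tag{1}
$$

in the on-policy case. Here $L$ is the Lipschitz constant of the policy operator, $R$ the reward cap, $\gamma$ the discount factor, $\sigma$ a mixing time, and $\lambda_{\min}\le 1/(SA)$ the smallest visitation probability.

The condition on $L$ is severe. For softmax, it forces all action probabilities at a state to agree within a factor $e^{1/(2SA)}$. It also looks removable, since it comes from the analysis of SARSA and the sample bound is only quadratic in $L$. We therefore ask:

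> *How large can $L$ be before no learner attains the rate $\epsilon^{-2}$?*

A large $L$ can create multiple BRs [9]. We exclude this obstruction by keeping the uniqueness, ergodicity and contraction hypotheses of [1]. The MFNE is then well defined, which raises a second question:

> *How many samples does it take to learn the MFNE beyond that point?*

**Contributions.** The answers depend on two quantities:

$$
H:=\min\Big\{\sigma,\ \frac1{1-\gamma},\ \frac1{\lambda_{\min}}\Big\},
\qquad
L_\star:=\frac{1-\gamma}{RH\sqrt{SA}} .
$$

- For general operators and $\gamma\ge1/2$, the critical constant is $\Theta(L_\star)$ (Theorem 1). The rate $\epsilon^{-2}$ is attainable up to $L_\star/2$, which exceeds the limit in (1) by a factor of at least $\sqrt{SA}/(1-\gamma)$. An absolute factor higher, the sample complexity can be infinite.
- For softmax and $\gamma\ge0.9$, the critical constant is $\Theta(1/(RH))$ (Theorem 2). Above it, every learner needs $\frac12(c/\epsilon)^{2\cdot3^{S/2-2}}$ samples, for an absolute constant $c>0$.
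- For softmax at every temperature, $\epsilon^{-2^{O(S^2A^2)}}$ samples suffice as $\epsilon\to0$ (Theorem 2). For the clipped linearization of softmax, no finite sample size suffices, even with six states (Proposition 1).

**Related work.** Finite-sample guarantees for contractive MFGs appear in [1–5]. Those closest to ours, [1, 2], need a small Lipschitz constant to converge to the equilibrium. Yardim, Goldman and He [6] prove computational hardness for general stationary MFGs. Our lower bounds are statistical and hold for contractive games.

Small Lipschitz constants entered the analysis of SARSA with Perkins and Precup [7], and Lemma 5 is a quantitative tabular form of their contraction argument. For large constants, Zhang, Tachet des Combes and Laroche [8] prove convergence to a bounded region. Asadi and Littman [9] give the closest earlier example. Building on Littman's observation that the softmax average is not a nonexpansion, they exhibit an MDP with multiple fixed points. To our knowledge, no earlier work determines the statistical cost of a large constant in the tabular problem with a unique fixed point.

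Several of our tools come from elsewhere. Reducing estimation to a modulus of continuity follows Donoho and Liu [10]. Chaining degenerate equations to obtain doubly exponential sensitivity is known for Nash equilibria [11] and polynomial systems [12]. The softmax upper bound uses theorems of Ax [13] and Gabrielov [14], and a boundary estimate similar to one of Binyamini and Novikov [15].

## 2 Preliminaries

### 2.1 Mean Field Games

A game has $S\ge2$ states, $A\ge2$ actions, rewards $r(s,a,M)\in[0,R]$ and kernel $P(\cdot\mid s,a,M)$, where $M$ is a distribution on the states. Freezing $M$ gives an MDP $\theta=(r,P)$.

A policy operator $\Gamma_\pi$ maps a table $Q\in\mathbb R^{S\times A}$ to a policy $\pi_Q$. It is *$L$-Lipschitz* if

$$
\|\pi_Q(\cdot\mid s)-\pi_{Q'}(\cdot\mid s)\|_1\le L\|Q-Q'\|_2\quad\text{for all } s,Q,Q'.
$$

Softmax, $\pi_Q(a\mid s)\propto e^{LQ(s,a)}$, satisfies this even with $\|\cdot\|_\infty$ on the right. Indeed, its derivative in a direction $z$ has $\ell_1$ norm $L\,\mathbb E_\pi|z-\mathbb E_\pi z|\le L\|z\|_\infty$.

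Following [1], a BR of $\theta$ is a solution of

$$
Q=r+\gamma PV,\qquad V(s)=\sum_a\pi_Q(a\mid s)Q(s,a).
\tag{2}
$$

A solution is the value function of its own policy, so it lies in $\mathcal Q:=[0,R/(1-\gamma)]^{S\times A}$. Brouwer's theorem shows that one exists.

**Definition 1 (Admissible MDP).** An MDP $\theta$ is *admissible* if (2) has a unique solution $Q_\theta$, and there are $m\ge1$ and $\rho\in(0,1)$ with $\sum_{t\ge0}\min\{1,m\rho^t\}\le\sigma$ such that, for every $Q\in\mathcal Q$, the state chain $P_{\pi_Q}$ has a steady distribution $\mu$ with

$$
\|P_{\pi_Q}^t(s,\cdot)-\mu\|_1\le m\rho^t,\qquad \mu(s)\pi_Q(a\mid s)\ge\lambda_{\min}>0\qquad\text{for all } s,a,t.
$$

We write $\mu_\theta$ for the steady distribution at $Q=Q_\theta$.

The sum above equals the constant $\sigma$ of [1]. That paper imposes ergodicity on all real tables. We impose it on $\mathcal Q$, because otherwise softmax could never satisfy the visitation bound. Our hard games for the other two operators satisfy it on all real tables.

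**Assumption 1 (Ergodic and contractive MFG).** For every $M$, the frozen MDP $\theta(M)$ is admissible. The map $\Gamma M:=\mu_{\theta(M)}$ is a $(1-\kappa)$-contraction in $\|\cdot\|_2$, where $\kappa\in(0,1]$.

The fixed point $\mu^*$ of $\Gamma$ is the MFNE population. An admissible MDP is itself a game with constant $\Gamma$, so it satisfies Assumption 1 for every $\kappa$. All our hard games are of this kind.

**Remark 1.** With softmax, (2) has no entropy term. It differs from the log-sum-exp Bellman equation of entropy-regularized games, which is contractive at every temperature. Our results concern (2), the equation that on-policy QMI solves.

### 2.2 Online Learners

A learner knows $\Gamma_\pi$ and the parameters $S,A,R,\gamma,\sigma,\lambda_{\min},\kappa$. At each step it chooses a population $M_t$ and an action $a_t$. It then observes $r(s_t,a_t,M_t)$ and $s_{t+1}\sim P(\cdot\mid s_t,a_t,M_t)$. QMI is one such learner.

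**Definition 2 (Sample complexity).** For $\epsilon\in(0,1)$, $N(\epsilon)$ is the least number of steps after which some learner outputs $\hat M$ with $\mathbb E\|\hat M-\mu^*\|_2^2\le\epsilon^2$, for every game satisfying Assumption 1 and every initial state. If no number suffices, $N(\epsilon)=\infty$.

## 3 Learning and Stability

Both sides of our analysis depend on how much $\mu_\theta$ moves with $\theta$. Proofs of all lemmas are in the appendices.

**Lemma 1 (Two similar games).** Suppose two admissible MDPs have the same rewards and $\|\mu_\theta-\mu_{\theta'}\|_2\ge4\epsilon$. If $\mathrm{KL}(P(\cdot\mid s,a)\,\|\,P'(\cdot\mid s,a))\le\chi$ for all $s,a$, then $N(\epsilon)\ge1/(2\chi)$. This holds even for learners that may choose the state at every step.

For the converse direction, define

$$
\|\theta-\theta'\|:=\max_{s,a}\Big(\frac{|r(s,a)-r'(s,a)|}R+\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1\Big).
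$$

Let $\omega(\delta)$ be the supremum of $\|\mu_\theta-\mu_{\theta'}\|_2$ over admissible pairs with $\|\theta-\theta'\|\le\delta$.

**Lemma 2 (Plug-in FPI).** If $\delta\in(0,1]$ and $\omega(3\delta)\le\kappa\epsilon/4$, then

$$
N(\epsilon)=O\!\left(\frac{S\sigma}{\kappa\lambda_{\min}\delta^2}\,\log\frac e{\lambda_{\min}}\,\log^2\frac{SA}{\kappa\epsilon}\right).
$$

## 4 Proposed Constructions

Each construction has a time scale $h\in[1,1/(1-\gamma)]$ and an unknown scalar $\zeta$ that enters only the kernel.

### 4.1 The Flat Game

We first choose the policy operator so that (2) has an interval of solutions at $\zeta=0$. The sign of $\zeta$ will then select an endpoint.

There is a state $\top$ with reward $R$, and there are low states $1,\dots,S-1$ with reward $0$. Let $d=1/(4h)$ and $|\zeta|\le1/4$. Let $\nu$ be the average of the point mass at state $1$ and the uniform distribution on low states. The probability of moving to $\top$ is

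- $1-d$ from $\top$;
- $(1+\zeta)d+\frac12$ from the pair $(s,a)=(1,1)$;
- $(1+\zeta)d$ from every other low pair. We call these pairs *ordinary*.

Otherwise the next state is drawn from $\nu$.

For $q\in[d,2d]$, let $\pi^q$ play action $1$ at state $1$ with probability $q$, splitting the rest equally among the other actions. At all other states it is uniform. Under $\pi^q$ the ordinary pairs share one Q-value $J_\zeta(q)$, which is strictly increasing in $q$.

Let $\psi$ be the inverse of $J_0$, extended continuously by constants to $\mathbb R$. With $\bar Q$ the mean of $Q$ over ordinary pairs, define $\Gamma_\pi(Q):=\pi^{\psi(\bar Q)}$. This operator does not depend on $\zeta$.

**Lemma 3 (Flat game).** Let $\gamma\ge1/2$. The operator is $L$-Lipschitz with $L=960(1-\gamma)/(Rh\sqrt{SA})$. For $\zeta\ne0$, the MDP is admissible whenever $\sigma\ge11h$ and $\lambda_{\min}\le\min\{\frac1{32h},\frac1{8SA}\}$. The equilibria for any positive and any negative $\zeta$ are at distance at least $1/30$.

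### 4.2 The Cascade Game

When the operator is given, the degeneracy must come from the kernel. We arrange pairs of states so that, under softmax, each pair takes approximately a cube root of the value difference in the preceding pair.

Let $A$ be even. Give half the actions the sign $z=+1$ and the other half $z=-1$. Actions of equal sign will be identical. Suppose that the operator picks a $+$ action with probability $p(x)$ when the $+$ actions have Q-value advantage $x$. For softmax with $L=1$, we have $p(x)=1/(1+e^{-x})$.

Put $\phi(x)=xp(x)$, and fix $x_\star>0$ with $\Lambda:=2\phi'(x_\star)-1\ge1.19$. Define

$$
g(y)=\frac{\phi(x_\star+2y)-\phi(x_\star-2y)}2-y,\qquad F(y)=y-\frac{g(y)}\Lambda .
$$

Let $\gamma\ge0.9$, $|\zeta|\le1$, $\eta=0.01$ and $U=(x_\star+2)/\eta$.

There are $S=2n+4$ states: pairs $1^\pm,\dots,n^\pm$, a probe $o$, and reservoirs $\top,\bot,\bot'$. The reward is $2U(1-\gamma+\gamma/h)$ at $\top$ and zero elsewhere. To *restart* means to draw the next state from $\nu$, here the average of the point mass at $o$ and the uniform distribution on all states. The transitions are as follows, and all remaining probability goes to a restart.

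- A reservoir stays in place with probability $1-1/h$.
- From $i^\xi$, where $\xi=\pm1$, an action of sign $z$ leads to $i^{\xi z}$ with probability $1/(\gamma\Lambda)$. If $i\ge2$, it leads to $(i-1)^{\xi z}$ with probability $\eta/\gamma$. It leads to $\top$ and $\bot$ with probabilities $\frac{\eta}{2\gamma}(1+t)$ and $\frac{\eta}{2\gamma}(1-t)$, where
$$t=z\,\frac{x_\star/2+\xi\zeta\mathbf 1\{i=1\}}{x_\star+2}\in[-\tfrac12,\tfrac12].$$
- From $o$, an action of sign $z$ leads to $n^z$ with probability $1/4$. With another probability $1/4$, it leads to $\bot'$ if $z=+1$ and to $\bot$ if $z=-1$.

**Lemma 4 (Cascade game).**

1. Rewards are at most $4U/h$. Every policy satisfies the mixing condition with $\sigma=200h$ and gives each state steady mass at least $1/(200hS)$. Corresponding kernel rows for $\zeta$ and $\zeta'$ have KL divergence at most $(\zeta-\zeta')^2$.
2. Every BR is determined by an associated solution $y\in\mathbb R^n$ of
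$$F(y_1)=\zeta,\qquad F(y_i)=\eta\,g(y_{i-1})\quad(2\le i\le n).\tag{3}$$
3. Its steady distribution satisfies $\mu(\bot')=b_0+b_1\,p(\gamma g(y_n)/2)$. Here $b_0$ and $b_1\ge1/800$ do not depend on $\zeta$ or on the BR.

### 4.3 Comparison of Policy Operators

Table 1 summarizes the results proved in the next section. The clipped linear rule is defined in Proposition 1.

*Table 1: Worst-case sample complexity as a function of $\epsilon$.*

| Operator | Critical $L$ | Below it | Above it | Hard game |
|---|---|---|---|---|
| General | $\Theta(L_\star)$ | $\tilde O(\epsilon^{-2})$ | $\infty$ | flat |
| Softmax | $\Theta(1/(RH))$ | $\tilde O(\epsilon^{-2})$ | between $\epsilon^{-2^{\Omega(S)}}$ and $\epsilon^{-2^{O(S^2A^2)}}$ | cascade |
| Clipped linear | $O(1/(RH))$ | $\tilde O(\epsilon^{-2})$ for $L\le L_\star/2$ | $\infty$ | cascade |

## 5 Sample Complexity Analysis

We begin below the critical values.

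**Lemma 5 (Lipschitz stability).** Suppose that $\Gamma_\pi$ is $L$-Lipschitz with $L\le L_\star/2$, or that it is softmax with $LRH\le1/2$. Then $\omega(\delta)\le2\sigma\delta/(1-\gamma)^2$.

Together with Lemma 2, this gives

$$
N(\epsilon)=\tilde O\!\left(\frac{S\sigma^3}{\lambda_{\min}(1-\gamma)^4\kappa^3\epsilon^2}\right).
\tag{4}
$$

**Theorem 1 (General policy operators).**

**(a)** If $L\le L_\star/2$, then (4) holds for every $L$-Lipschitz operator.

**(b)** Let $\gamma\ge1/2$, $\sigma\ge11$ and $\lambda_{\min}\le1/(8SA)$. If $L\ge2^{15}L_\star$, there is an $L$-Lipschitz operator for which $N(\epsilon)=\infty$ for all $\epsilon\le1/120$.

*Proof.* Part (a) was just shown. For (b), take the flat game with $h=\max\{1,H/32\}$. Then $h\le1/(1-\gamma)$, $11h\le\sigma$ and $32h\le1/\lambda_{\min}$. By Lemma 3, the games with $\zeta\ne0$ are admissible, and the Lipschitz constant is at most $960\cdot32\,L_\star<2^{15}L_\star$.

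The kernels for $\zeta$ and $-\zeta$ have a common support and a common limit with that support. Their row divergences therefore tend to zero with $\zeta$. Their equilibria stay $1/30$ apart, so Lemma 1 gives $N(\epsilon)=\infty$. ∎

Every admissible MDP has $\sigma\ge1$ and $\lambda_{\min}\le1/(SA)$. Thus part (b) restricts these two parameters only by constant factors.

For softmax we need three more lemmas. The first solves the cascade equations.

**Lemma 6 (Repeated cube roots).** For softmax with $L=1$, there are absolute constants $x_\star$ and $c>0$ with the following properties. The cascade game has a unique BR for every $|\zeta|\le1$. For every $\epsilon\le c$, there is $\zeta\in(0,(\epsilon/c)^{3^n}]$ whose equilibrium is at distance at least $4\epsilon$ from the equilibrium for $\zeta=0$.

The other two show that softmax never produces an interval of solutions, and that it has a uniform Hölder bound. Under softmax, the BRs of $\theta$ correspond bijectively to the real zeros $V$ of

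$$
f_\theta(V)_s:=\sum_a e^{LQ(s,a)}\big(Q(s,a)-V(s)\big),\qquad Q:=r+\gamma PV .
$$

This map is entire in $(V,\theta)$. Put

$$
D:=2^{SA(SA-1)/2+S}(2S+1)^{SA}=2^{O(S^2A^2)}.
$$

**Lemma 7 (Finite multiplicity).** For every MDP $\theta$, admissible or not, each real zero of $f_\theta$ is isolated in $\mathbb C^S$ and has multiplicity at most $D$.

**Lemma 8 (Hölder stability).** For softmax at any temperature, $\omega(\delta)\le C'\delta^{1/D}$, where $C'$ does not depend on $\delta$.

Lemma 8 needs more than compactness, because a limit of MDPs with unique BRs can have several BRs. The key observation is that a unique BR carries the entire topological degree of $f_\theta$. It therefore survives perturbation, and Lemma 7 limits how far it moves.

**Theorem 2 (Softmax).** There are absolute constants $C,c>0$ such that the following hold for softmax with inverse temperature $L$.

**(a)** If $LRH\le1/2$, then (4) holds.

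**(b)** Let $S\ge6$ and $A$ both be even, $\gamma\ge0.9$, $\sigma\ge200$ and $\lambda_{\min}\le e^{-LR/(1-\gamma)}/(\sigma SA)$. If $LRH\ge C$, then

$$
N(\epsilon)\ \ge\ \frac12\Big(\frac c\epsilon\Big)^{2\cdot3^{S/2-2}}\qquad\text{for all }\epsilon\le c .
$$

**(c)** For all parameter values, $N(\epsilon)=O(\epsilon^{-2D}\log^2\epsilon^{-1})$ as $\epsilon\to0$. The implied constant depends on the other parameters.

*Proof.* Parts (a) and (c) follow from Lemma 2, combined with Lemmas 5 and 8 respectively.

For (b), multiply all rewards and values by $L$. The inverse temperature becomes $1$ and the reward cap becomes $LR$. Take the cascade game with $n=S/2-2$ and $h=\max\{1,H/200\}$, and let $C\ge800U$. Then $4U/h\le LR$, $200h\le\sigma$ and $h\le1/(1-\gamma)$.

On $\mathcal Q$, every action has probability at least $e^{-LR/(1-\gamma)}/A$. Lemmas 4 and 6 therefore show that the games are admissible. Apply Lemma 1 to the two games of Lemma 6, with $\chi=\zeta^2$. ∎

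The exponential factor in the condition on $\lambda_{\min}$ is inherent to softmax. Some table in $\mathcal Q$ gives an action probability at most $e^{-LR/(1-\gamma)}/(A-1)$ at every state.

For a concrete comparison, take $A=2$, $\gamma=0.9$, $\sigma=200$, $R=\kappa=1$, $L=C$ and $\lambda_{\min}=\Theta(1/S)$. The sample bound in (1) would read $\tilde O(S^3\epsilon^{-2})$. Theorem 2 shows that the fixed accuracy $\epsilon=c/2$ already requires $2^{2^{\Omega(S)}}$ samples.

Finally, part (c) does not extend to all rules that act state by state and favor better actions.

**Proposition 1 (Clipped linear rule).** Let $S=6$ and $A=2$. Let the operator choose action $1$ with probability $\frac12+\frac L4(Q(s,1)-Q(s,2))$, clipped to $[0.05,0.95]$. Suppose $\gamma\ge0.9$, $\sigma\ge200$, $\lambda_{\min}\le1/(120\sigma)$, and $LRH$ exceeds a suitable absolute constant. Then $N(\epsilon)=\infty$ for all $\epsilon\le10^{-5}$.

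*Proof.* Rescale and choose $h$ as above, with $n=1$ and $x_\star=1.4$. Here $\phi'(x)=(1+x)/2$ for $|x|<1.8$, while $\phi'=0.95$ to the right of this interval and $\phi'=0.05$ to the left. Hence $\Lambda=1.4$. Moreover, $g'=1.4$ on $(-0.2,0.2)$ and $g'\le0.95$ almost everywhere outside it.

Thus $F$ vanishes on $[-0.2,0.2]$ and is strictly increasing on either side. By Lemma 4, each $\zeta\ne0$ gives a unique BR and an admissible MDP. As $\zeta\to0^\pm$, we have $g(y_1)\to\pm0.28$. The two limits of $\mu(\bot')$ differ by at least $0.07\gamma/800>4\cdot10^{-5}$. Apply Lemma 1 to $\pm\zeta$ and let $\zeta\to0$. ∎

## 6 Conclusion

The Lipschitz condition behind on-policy QMI can be relaxed to order $L_\star$ for general operators and to order $1/(RH)$ for softmax. Under the parameter conditions of Theorems 1 and 2, no learner keeps the rate $\epsilon^{-2}$ beyond these orders, even though contraction, ergodicity and uniqueness all hold.

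These are worst-case statements, and the hard games are finely tuned. Two questions remain open. First, our softmax exponents $2^{\Omega(S)}$ and $2^{O(S^2A^2)}$ do not match. Second, our upper bounds use a model-based learner with no claim of computational efficiency, and we have not shown that QMI itself converges up to the critical values.

# Appendix

## A Preliminary Lemmas

We use Doeblin's bound. If every row of a kernel dominates $\iota$ times a fixed distribution, then the mixing condition holds with $m=2$, $\rho=1-\iota$ and $\sigma=2/\iota$.

**Lemma 9 (Steady distributions; cf. [16]).** If $\theta,\theta'$ are admissible with BR policies $\pi,\pi'$, then

$$
\|\mu_\theta-\mu_{\theta'}\|_1\le\sigma\Big(\|\theta-\theta'\|+\max_s\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1\Big).
$$

*Proof.* We have $\mu_\theta-\mu_{\theta'}=\sum_{t\ge0}\mu_\theta(P_\pi-P'_{\pi'})(P'_{\pi'})^t$. On row vectors with zero sum, $(P'_{\pi'})^t$ has $\ell_1$ operator norm at most $\min\{1,m\rho^t\}$. Summing over $t$ gives the claim. ∎

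**Lemma 10 (Action gaps).** The BR of an admissible MDP satisfies $|Q(s,a)-Q(s,a')|\le2RH$.

*Proof.* We treat the three terms in $H$ separately. The bound $R/(1-\gamma)$ holds because $Q\in\mathcal Q$.

Next,

$$
|V(s)-V(s')|\le\frac R2\sum_t\|P_\pi^t(s,\cdot)-P_\pi^t(s',\cdot)\|_1\le R\sigma,
$$

so the gap is at most $R+R\sigma\le2R\sigma$.

Finally, let $\tau$ be the first return time to $s$. Kac's formula gives $\sum_a\pi(a\mid s)\mathbb E_{s,a}\tau=1/\mu(s)$, hence $\mathbb E_{s,a}\tau\le1/\lambda_{\min}$. By the strong Markov property,

$$
Q(s,a)-V(s)=\mathbb E_{s,a}\sum_{t<\tau}\gamma^t\big(r_t-(1-\gamma)V(s)\big).
$$

Each summand has absolute value at most $R$, so the gap is at most $2R/\lambda_{\min}$. ∎

## B Analysis of Learning and Stability

### B.1 Proof of Lemma 1

Suppose a learner succeeds in both games with $N$ steps. By Markov's inequality, the event $\|\hat M-\mu_\theta\|_2<2\epsilon$ has probability at least $3/4$ under $\theta$ and at most $1/4$ under $\theta'$. Pinsker's inequality shows that the two laws of the interaction have divergence at least $1/2$. By the chain rule this divergence is at most $N\chi$, however the pairs $(s_t,a_t)$ are chosen. ∎

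### B.2 Proof of Lemma 2

Fix a finite $\delta$-net of the admissible MDPs that consists of admissible MDPs. Set

$$
\alpha=\frac{(\kappa\epsilon)^2}{16},\qquad
n=\Big\lceil\frac4{\delta^2}\Big(S+\log\frac{2SA}\alpha\Big)\Big\rceil,\qquad
\tau=\Big\lceil\sigma\log\frac e{\lambda_{\min}}\Big\rceil .
$$

In outer iteration $k$, the learner freezes $M_k$. It follows $\Gamma_\pi(0)$ for $\lceil4n/\lambda_{\min}\rceil$ blocks of $\tau+1$ steps. It forms the empirical MDP $\hat\theta$ from the first $n$ visits to each pair, using an arbitrary $\hat\theta$ if visits are missing. It then picks the net point $\theta'$ nearest to $\hat\theta$ and sets $M_{k+1}=\mu_{\theta'}$.

*Visits.* Definition 1 implies $1/(1-\rho)\le\sigma$. It also implies that the first $t$ with $m\rho^t\le1$ is at most $\sigma$. Hence $m\rho^\tau\le e^{1-\tau/\sigma}\le\lambda_{\min}$. Conditionally on the past, each block therefore ends with a given pair with probability at least $\lambda_{\min}/2$. By Chernoff's bound, that pair has fewer than $n$ visits with probability at most $e^{-n/4}$.

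*Estimation.* The successors of a pair are independent draws from its kernel row. Hoeffding's inequality and a union bound over subsets of states show that the empirical row has $\ell_1$ error above $\delta$ with probability at most $2^Se^{-n\delta^2/2}$. Rewards are observed exactly. Thus, with probability at least $1-\alpha$, we have $\|\hat\theta-\theta(M_k)\|\le\delta$, and so $\|\theta'-\theta(M_k)\|\le3\delta$.

*Contraction.* It follows that

$$
\mathbb E\|M_{k+1}-\Gamma M_k\|_2^2\le(\kappa\epsilon/4)^2+2\alpha\le(\kappa\epsilon/2)^2 .
$$

Let $e_k=(\mathbb E\|M_k-\mu^*\|_2^2)^{1/2}$. Minkowski's inequality gives $e_{k+1}\le(1-\kappa)e_k+\kappa\epsilon/2$. Since $e_0\le\sqrt2$, it suffices to run $\lceil\kappa^{-1}\log(3/\epsilon)\rceil$ iterations. ∎

### B.3 Proof of Lemma 5

Let $\|\theta-\theta'\|\le\delta$, with BRs $Q,Q'$ and policies $\pi,\pi'$. Put $E=\|Q-Q'\|_\infty$. Subtracting the two copies of (2) gives

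$$
E\le\frac{R\delta}{1-\gamma}+\gamma\|V-V'\|_\infty .
$$

For a general operator, write $V(s)-V'(s)=\langle\pi,Q-Q'\rangle+\langle\pi-\pi',Q'\rangle$, with all vectors taken at $s$. The entries of $\pi-\pi'$ sum to zero. By Lemma 10, the second term is therefore at most $RH\cdot L\sqrt{SA}\,E\le(1-\gamma)E/2$ in absolute value. Hence $E\le2R\delta/(1-\gamma)^2$, and the policies differ by at most $L\sqrt{SA}\,E\le\delta/(1-\gamma)$.

For softmax, the derivative of $V(s)$ with respect to $Q(s,a)$ is $\pi(a\mid s)\big(1+L(Q(s,a)-V(s))\big)$. These derivatives sum to one. They are nonnegative on the convex set of rows whose entries differ by at most $1/L$, and this set contains both BR rows by Lemma 10. Hence $\|V-V'\|_\infty\le E$ and $E\le R\delta/(1-\gamma)^2$. The policies differ by at most $LE\le\delta/(1-\gamma)^2$.

In both cases, Lemma 9 completes the proof. ∎

## C Analysis of the Constructions

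### C.1 Proof of Lemma 3

*Values.* Under $\pi^q$, put $v=\sum_s\nu(s)V(s)$, $u=(1+\zeta)d+\nu(1)q/2$ and $w=1-\gamma+\gamma d$. The equations

$$
v=\gamma\big((1-u)v+uV(\top)\big),\qquad V(\top)=R+\gamma\big((1-d)V(\top)+dv\big)
$$

give

$$
v=\frac R{1-\gamma}\cdot\frac{\gamma u}{w+\gamma u},\qquad V(\top)=\frac{R+\gamma dv}{w}>v .
$$

Both values are strictly increasing in $u$. Therefore

$$
J_\zeta(q)=\gamma\big[(1-(1+\zeta)d)\,v+(1+\zeta)d\,V(\top)\big]
$$

is strictly increasing in both $q$ and $\zeta$.

*Lipschitz constant.* At $\zeta=0$ we have $u\le2d$, so $w+\gamma u\le3w$. Also $w\le5/(4h)$. Hence

$$
\frac{\partial v}{\partial u}=\frac{\gamma Rw}{(1-\gamma)(w+\gamma u)^2}\ge\frac{4\gamma Rh}{45(1-\gamma)},
\qquad
J_0'(q)\ge\gamma\cdot\frac34\cdot\frac14\cdot\frac{\partial v}{\partial u}\ge\frac{Rh}{240(1-\gamma)} .
$$

There are $(S-1)A-1\ge SA/4$ ordinary pairs, so $|\bar Q-\bar Q'|\le2\|Q-Q'\|_2/\sqrt{SA}$. The policies $\pi^q$ and $\pi^{q'}$ differ by at most $2|q-q'|$ in $\ell_1$. These estimates give the stated constant.

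*Uniqueness.* BRs correspond to solutions of $q=\psi(J_\zeta(q))$. If $\zeta>0$ and $q<2d$, then $J_\zeta(q)>J_0(q)$, so $\psi(J_\zeta(q))>q$. The only solution is thus $q=2d$. Likewise, for $\zeta<0$ the only solution is $q=d$.

*Ergodicity.* Every row puts mass at least $3d/4$ on $\top$, so Doeblin's bound gives the mixing condition with $\sigma=11h$. The steady distribution has $\mu(\top)=u/(u+d)$, and $\mu(s)=\nu(s)d/(u+d)$ at low states.

Since $d\le u\le9d/4$, we have $\mu(\top)\ge1/2$ and $\mu(s)\ge\nu(s)/4$. The pair $(1,1)$ therefore has mass at least $d/8=1/(32h)$. Every other pair has mass at least $1/(8SA)$.

*Separation.* At the BR, $u\ge(1+\nu(1))d$ if $\zeta>0$, and $u\le(1+\nu(1)/2)d$ if $\zeta<0$. As $\nu(1)\in[1/2,1]$, the two values of $\mu(\top)$ differ by at least

$$
\frac1{2+\nu(1)/2}-\frac1{2+\nu(1)}\ge\frac1{30}.\qquad∎
$$

### C.2 Proof of Lemma 4

*Part 1.* The reward bound follows from $1-\gamma\le1/h$. Since $(1/\Lambda+2\eta)/\gamma<0.96$, the kernel is well defined and every row restarts with probability at least $\eta/h$. Doeblin's bound and $\nu(s)\ge1/(2S)$ give the mixing and mass claims.

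Only the rows at $1^\pm$ depend on $\zeta$. In each of them, two entries of size at least $\eta/(4\gamma)$ change by at most $\eta|\zeta-\zeta'|/(4\gamma)$. The KL divergence is at most the $\chi^2$ divergence, which is at most $\eta(\zeta-\zeta')^2/(2\gamma)$.

*Part 2.* Take a solution of (2). The reservoir equations give $V(\bot')=V(\bot)$ and $V(\top)-V(\bot)=2U$. Define

$$
v_i=\frac{V(i^+)-V(i^-)}2,\qquad y_1=\frac{v_1}\Lambda+\zeta,\qquad y_i=\frac{v_i}\Lambda+\eta v_{i-1}\quad(i\ge2).
$$

Substituting the kernel into (2) gives

$$
Q(i^\xi,z)=c_i+z\Big(\frac{x_\star}2+\xi y_i\Big),
$$

where $c_i$ depends on neither $\xi$ nor $z$. The advantage of the $+$ actions at $i^\xi$ is $x_\star+2\xi y_i$, so

$$
V(i^\xi)=c_i-\frac{x_\star}2-\xi y_i+\phi(x_\star+2\xi y_i).
$$

Hence $v_i=g(y_i)$, which turns the definition of $y$ into (3).

The advantage is $\gamma g(y_n)/2$ at the probe and zero at the reservoirs. Thus $y$ determines the policy. It then determines the BR, which is the value function of that policy.

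*Part 3.* Group the states into the classes $\{i^+,i^-\}$, $\{o\}$ and $\{\top,\bot,\bot'\}$. The transition probabilities between classes, and the restart probabilities, depend only on the current class. The steady probability $\beta$ of a restart therefore depends on neither the policy nor $\zeta$, and $\beta\ge\eta/h$.

The balance equations at $o$ and $\bot'$ read

$$
\mu(o)=\beta\nu(o),\qquad \frac{\mu(\bot')}h=\beta\nu(\bot')+\frac{\mu(o)}4\,p\Big(\frac{\gamma g(y_n)}2\Big).
$$

So $b_0=h\beta\nu(\bot')$ and $b_1=h\beta\nu(o)/4\ge\eta/8$. ∎

### C.3 Proof of Lemma 6

We have $\phi'=p+xp(1-p)$. This function tends to $1$ at $+\infty$, tends to $0$ at $-\infty$, and is at most $1/2$ for $x\le0$. Also $\phi'(\log9)=0.9+0.09\log9>1.095$. Thus $\phi'$ attains its maximum at some $x_\star>0$, and $\Lambda>1.19$.

With this choice,

$$
g'(y)=\phi'(x_\star+2y)+\phi'(x_\star-2y)-1\le\Lambda=g'(0).
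$$

So $F$ is odd, analytic and nondecreasing, with $F'(0)=0$ and $F'(y)\to1$ as $|y|\to\infty$. It is therefore a strictly increasing bijection of $\mathbb R$. System (3) has exactly one solution, and the BR is unique. For $\zeta=0$ the solution is $y=0$.

Since $F$ is odd and $F'(0)=0$, there is $K\ge1$ with $F(y)\le\eta K^2y^3$ on $[0,1]$. Choose $y_\star\in(0,1/K]$ such that $g(y)\ge y$ on $[0,y_\star]$. Put $c=y_\star/(4\cdot10^4)$ and $y_n=4\cdot10^4\epsilon\le y_\star$.

We now solve (3) backwards. If $0<y_i\le y_\star$, then

$$
0<F(y_i)/\eta\le K^2y_i^3\le y_\star .
$$

By the intermediate value theorem, there is $y_{i-1}\in(0,K^2y_i^3]$ with $\eta g(y_{i-1})=F(y_i)$. In particular, $Ky_{i-1}\le(Ky_i)^3$. Finally, set $\zeta=F(y_1)$. Then

$$
0<\zeta\le(Ky_1)^3\le(Ky_n)^{3^n}\le(\epsilon/c)^{3^n}.
$$

Since $p'\ge1/5$ on $[0,0.45]$, Lemma 4 shows that the two values of $\mu(\bot')$ differ by at least

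$$
\frac{p(0.45y_n)-p(0)}{800}\ge10^{-4}y_n=4\epsilon.\qquad∎
$$

## D Analysis of Softmax at Every Temperature

Let $\mathcal O_{x_0}$ be the ring of holomorphic germs at $x_0$. The multiplicity of an isolated zero $x_0$ of $f=(f_1,\dots,f_S)$ is $\dim_{\mathbb C}\mathcal O_{x_0}/(f_1,\dots,f_S)$. We use three published results.

- **Ax–Schanuel [13].** Let $y_1,\dots,y_k\in t\,\mathbb C[[t]]$ be linearly independent over $\mathbb Q$, with $k\ge1$. Then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.
- **Gabrielov's bound [14]**, for a Pfaffian chain of exponentials. Let $\ell_1,\dots,\ell_k$ be affine functions on $\mathbb C^S$, with $k\ge S$. Let $f_1,\dots,f_S$ be polynomials of degree at most two in $x,e^{\ell_1(x)},\dots,e^{\ell_k(x)}$. Then every isolated common zero has multiplicity at most $2^{k(k-1)/2+S}(2S+1)^k$.
- **Weierstrass preparation, module form.** Let $\Phi$ be a holomorphic map germ at $x_0$, and suppose the quotient of $\mathcal O_{x_0}$ by the components of $\Phi-\Phi(x_0)$ has finite dimension $d$. Then $\mathcal O_{x_0}$ is generated by $d$ elements as a module over $\mathcal O_{\Phi(x_0)}$, acting by composition with $\Phi$.

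### D.1 Proof of Lemma 7

Suppose a real zero $V_0$ is not isolated in $\mathbb C^S$. The zero set is complex analytic, so it contains a nonconstant holomorphic arc $V_t$ through $V_0$. Let $Q_t=r+\gamma PV_t$.

The germs $L(Q_t(s,a)-Q_0(s,a))$ generate a free abelian group. Let $y_1,\dots,y_k$ be a basis of this group. These germs vanish at $0$ and are linearly independent over $\mathbb Q$. Put $\mathbb K=\mathbb C(e^{y_1},\dots,e^{y_k})$.

Every $e^{LQ_t(s,a)}$ belongs to $\mathbb K$. So does every entry of $\pi_t$, the softmax of $Q_t$, whose denominators are nonzero at $t=0$. The equation $f_\theta(V_t)=0$ says that

$$
(I-\gamma P_{\pi_t})V_t=r_{\pi_t},
$$

where $r_{\pi_t}(s)=\sum_a\pi_t(a\mid s)r(s,a)$. The matrix is invertible at $t=0$, because $P_{\pi_0}$ is stochastic. By Cramer's rule, the entries of $V_t$ lie in $\mathbb K$. Hence so do those of $Q_t$, and so do $y_1,\dots,y_k$.

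If $k=0$, then $\mathbb K=\mathbb C$ and the arc is constant, a contradiction. If $k\ge1$, then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})=\mathbb K$ has transcendence degree at most $k$. This contradicts Ax–Schanuel.

Thus $V_0$ is isolated. Gabrielov's bound, applied with the $SA$ exponentials $e^{LQ(s,a)}$, bounds its multiplicity by $D$. ∎

### D.2 Proof of Lemma 8

*Step 1: polynomials that control the residual.* Let $Z$ be the set of real pairs $(V,\theta)$ with $f_\theta(V)=0$, where $\theta$ ranges over all MDPs with rewards in $[0,R]$. This set is compact.

Fix $(V_0,\theta_0)\in Z$. Treat the entries of $\theta$ as complex variables, and consider $\Phi(V,\theta)=(f_\theta(V),\theta)$. By Lemma 7, the preparation theorem applies to $\Phi$ with some $d\le D$.

Apply the Cayley–Hamilton theorem to multiplication by the coordinate $V(s)$. This gives a monic polynomial $W_s(X;u,\theta)$ in $X$, with coefficients holomorphic near $(0,\theta_0)$, such that

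$$
W_s\big(V(s);f_\theta(V),\theta\big)=0\quad\text{near }(V_0,\theta_0).
$$

After multiplying by a power of $X$, we may assume that its degree is $D$. The coefficients are locally Lipschitz in $u$. On a smaller neighborhood we therefore have

$$
|W_s(V(s);0,\theta)|\le C_0\|f_\theta(V)\|_\infty\qquad\text{for every } s.
\tag{5}
$$

Cover $Z$ by finitely many such neighborhoods and take a Lebesgue number. We obtain constants $C_0$ and $\ell\in(0,1]$ with the following property. For every $(\bar V,\theta)\in Z$, there are monic polynomials of degree $D$ for which (5) holds whenever $\|V-\bar V\|_\infty\le\ell$.

*Step 2: a box with a large residual on its boundary.* Let $\theta$ be admissible, with unique real zero $V_\theta$, and let $0<\varrho\le\ell$. For each $s$, consider the points

$$
V_\theta(s)+\frac{j\varrho}{D+1},\qquad j=1,\dots,D+1 .
$$

The open complex discs of radius $\varrho/(2D+2)$ around them are disjoint. One of these discs contains no root of $W_s(\cdot\,;0,\theta)$. Call its center $b_s$, and choose $a_s<V_\theta(s)$ in the same way.

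On the boundary of the box $B=\prod_s[a_s,b_s]$, some coordinate $V(s)$ equals $a_s$ or $b_s$. By (5),

$$
\|f_\theta(V)\|_\infty\ge C_0^{-1}\Big(\frac\varrho{2D+2}\Big)^D\qquad\text{for all }V\in\partial B .
\tag{6}
$$

*Step 3: the zero persists.* Let $K=R/(1-\gamma)+2$ and consider the cube $[-K,K]^S$. Where $V(s)=K$ we have $f_\theta(V)_s<0$, and where $V(s)=-K$ we have $f_\theta(V)_s>0$. The linear homotopy from $-f_\theta$ to the identity has no zero on the boundary, so $-f_\theta$ has degree one on the cube. Its only real zero lies inside $B$, so it also has degree one on $B$.

On the cube, $\|f_\theta-f_{\theta'}\|_\infty\le C_1\|\theta-\theta'\|$ for a constant $C_1$ that is uniform over all MDPs. Given an admissible $\theta'\ne\theta$, set

$$
\varrho=(2D+2)\big(2C_0C_1\|\theta-\theta'\|\big)^{1/D}.
$$

If $\varrho\le\ell$, then (6) shows that the linear homotopy from $f_\theta$ to $f_{\theta'}$ has no zero on $\partial B$. Hence $f_{\theta'}$ has a zero in $B$. By uniqueness this zero is $V_{\theta'}$, so $\|V_\theta-V_{\theta'}\|_\infty\le\varrho$. If $\varrho>\ell$, then trivially $\|V_\theta-V_{\theta'}\|_\infty\le R\varrho/((1-\gamma)\ell)$.

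Thus $V_\theta$ is uniformly Hölder with exponent $1/D$ on the admissible MDPs. The same holds for $Q_\theta=r+\gamma PV_\theta$ and for its softmax policy. Lemma 9 transfers the bound to $\mu_\theta$. ∎
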